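# A Short Proof of the Existence Theorem for Evolution Problems with Primal Lower Nice Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a proper lower semicontinuous function on a real Hilbert space, primal lower nice at a point $u_0$ of its domain. Marcellin and Thibault proved that the inclusion $-\dot u\in\partial f(u)$ has a unique local absolutely continuous solution starting from $u_0$, with a smoothing effect, an energy identity and estimates of the velocity. We give a short proof of their theorem, with better constants. It rests on a perturbed implicit Euler scheme and one comparison inequality, and needs no regularity theory of Moreau envelopes or proximal mappings. Their global theorem follows when $f$ is primal lower nice at every point of its domain and bounded below by $-\alpha(1+\|\cdot\|)$ for some $\alpha>0$.

*Keywords:* Differential inclusions, proximal subdifferential, primal lower nice functions, implicit Euler scheme

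*2020 Mathematics Subject Classification:* 34G25, 49J52, 34A60

## Introduction

Given a proper lower semicontinuous (lsc) function $f$ on a Hilbert space $H$ and a point $u_0\in\operatorname{dom}f$, consider the problem

$$-\dot u(t)\in\partial f(u(t))\quad\text{a.e.},\qquad u(T_0)=u_0. \tag{1}$$

For convex $f$, its theory is presented in the book of H. Brézis [2]. M. Degiovanni, A. Marino and M. Tosques [5] went beyond convexity with the class of $\phi$-convex functions, and S. Guillaume [7] gave a simpler treatment of qualified convex composite functions. Between these two classes lie the *primal lower nice* (pln) functions of R. A. Poliquin [13]. For these, S. Marcellin and L. Thibault obtained local existence, uniqueness and regularity in [10, Theorem 2.9], and derived a global result in [10, Theorem 3.2].

The proofs of the local theorem known to us, those of [5] and [10], replace $f$ by local Moreau envelopes and solve the resulting differential equations. In [10] this requires a substantial preparation, namely Proposition 2.8 there and the earlier results on which it depends. The proximal mappings must be shown to be single-valued and Lipschitz, and the envelopes to be $\mathcal C^{1,1}$ with hypomonotone gradients, on a ball independent of the parameter. The envelopes are used again for the absolute continuity of $f\circ u$, and once more for the estimates when $u_0\in\operatorname{dom}\partial f$.

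Our purpose is to show that all of this can be dispensed with, because of two observations.

First, approximate solutions exist for *every* lsc function. An implicit Euler step can be performed after an arbitrarily small displacement of its starting point, and nothing needs to be known about uniqueness or stability of the step. The pln inequality is then used only to compare approximate solutions and to identify their limit.

Second, the regularity can be obtained from the solution itself, provided one proves the Lipschitz property *before* the energy identity, reversing the order of [10]. The comparison inequality, applied to $u$ and its translates in time, bounds $\dot u$ away from $T_0$. The absolute continuity of $f\circ u$ is then immediate, and the case $u_0\in\operatorname{dom}\partial f$ needs no separate approximation.

Apart from basic facts on integration and weak compactness, the only result we quote in the proofs is Stegall's minimization principle, which concerns arbitrary lsc functions. It takes the place of the density of $\operatorname{dom}\partial f$ in $\operatorname{dom}f$, a fact of the same nature used in [10].

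The individual devices have precedents. Implicit time discretization is classical; see Crandall–Liggett [4], Moreau [11], and De Giorgi's minimizing movements in [1]. Schemes with errors were studied by Kobayashi [8]. Closest to our construction are the Ekeland relaxation of minimizing movements of Muratori and Savaré [12, Section 5] and the catching-up algorithm with approximate projections of Garrido and Vilches [6]. Translation in time goes back to the convex theory [2]. From [10] we keep the Gronwall estimate for exact solutions, the semicontinuity of the minimal norm, the pointwise chain rule, the idea of taking a weak limit of the norms of the subgradients, and the continuation argument. Each is proved below in the form we need.

The first section contains the definitions. The local theorem is proved in the second section, and the global one in the third.

## 1. Definitions and preliminaries

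In what follows $H$ is a real Hilbert space, not necessarily separable. The open and closed balls are written $B(x,r)$ and $B[x,r]$.

For $f:H\to\mathbb R\cup\{+\infty\}$, the symbol $\partial f$ denotes the *proximal* subdifferential. Thus $v\in\partial f(x)$ means that $f(x)<+\infty$ and that, for some $\rho>0$,
$$f(y)\ge f(x)+\langle v,y-x\rangle-\rho\|y-x\|^2\quad\text{for all $y$ near $x$.}$$
The set $\partial f(x)$ is convex.

**Definition 1.1** ([13, 9]). The function $f$ is *pln at* $u_0\in\operatorname{dom}f$ *with constants* $s_0,c_0,Q_0>0$ if
$$f(y)\ge f(x)+\langle v,y-x\rangle-\frac q2\|y-x\|^2$$
whenever $x,y\in B[u_0,s_0]$, $q\ge Q_0$, $v\in\partial f(x)$ and $\|v\|\le c_0q$.

In Sections 1 and 2 we make the following assumption.

$(E)$ *The function $f$ is proper, lsc, and pln at $u_0\in\operatorname{dom}f$ with constants $s_0,c_0,Q_0$.*

Under $(E)$, the proximal, Fréchet, limiting and Clarke subdifferentials of $f$ agree on $B(u_0,s_0)$ (see [9] and [10, Remarks 1.4 and 1.5]). So our $\partial f$ is the operator of [10]. This fact plays no role in the proofs.

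Put $q(v):=Q_0+c_0^{-1}\|v\|$. This is an allowed value of $q$ in Definition 1.1, so
$$f(y)\ge f(x)+\langle v,y-x\rangle-\frac{q(v)}2\|y-x\|^2\qquad\text{for } x,y\in B[u_0,s_0],\ v\in\partial f(x). \tag{2}$$
Adding two such inequalities gives, for $x_i\in B[u_0,s_0]$ and $v_i\in\partial f(x_i)$,
$$\langle v_1-v_2,x_1-x_2\rangle\ge-\frac{q(v_1)+q(v_2)}2\,\|x_1-x_2\|^2. \tag{3}$$

Let $m(x):=\inf\{\|v\|:v\in\partial f(x)\}$, with $\inf\emptyset=+\infty$.

**Lemma 1.2.** *Assume $(E)$. For $x\in B(u_0,s_0)\cap\operatorname{dom}\partial f$, the set $\partial f(x)$ has a unique element $\partial^0f(x)$ of minimal norm. The function $m$ is lsc on $B(u_0,s_0)$.*

**Proof.** Let $x_n\to x\in B(u_0,s_0)$, and let $v_n\in\partial f(x_n)$ converge weakly to $v$. Then $\bar q:=\sup_nq(v_n)$ is finite. By (2) and the lower semicontinuity of $f$,
$$f(y)\ge f(x)+\langle v,y-x\rangle-\frac{\bar q}2\|y-x\|^2\quad\text{for all }y\in B[u_0,s_0].$$
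The choice $y=u_0$ shows that $f(x)<+\infty$, hence $v\in\partial f(x)$.

Taking $x_n=x$, we see that the convex set $\partial f(x)$ is closed, which gives the first assertion. If $x_n\to x$ and $\ell:=\liminf_n m(x_n)<+\infty$, then a subsequence of $(\partial^0f(x_n))$ converges weakly to some $v$ with $\|v\|\le\ell$. So $m(x)\le\ell$. □

Here is the minimization principle mentioned in the introduction.

**Proposition 1.3** (Stegall [14]; see [3, Chapter 1, Section 5]). *Let $S$ be a closed ball of $H$, and let $F:H\to\mathbb R\cup\{+\infty\}$ be lsc with $\inf_SF\in\mathbb R$. For every $\varepsilon>0$ there is $e\in H$ with $\|e\|\le\varepsilon$ such that $F-\langle e,\cdot\rangle$ attains its minimum over $S$.*

## 2. The local evolution problem

### 2.1. Comparison of approximate solutions

**Definition 2.1.** Let $\delta\ge0$. An absolutely continuous mapping $w$ from a compact interval into $B[u_0,s_0]$ is a *$\delta$-solution* if, for almost every $t$, there is $z\in B[u_0,s_0]$ with
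$$\|z-w(t)\|\le\delta\quad\text{and}\quad-\dot w(t)\in\partial f(z).$$

The $0$-solutions are the solutions of the inclusion in (1) with values in $B[u_0,s_0]$. The next lemma will give uniqueness, convergence of the scheme, and the bound on the velocity.

**Lemma 2.2.** *Assume $(E)$, and put $C:=4s_0+2c_0$. If $w_i$ is a $\delta_i$-solution on $[s,t]$ for $i=1,2$, then*
$$\|w_1(t)-w_2(t)\|^2\le\Big(\|w_1(s)-w_2(s)\|^2+C(\delta_1+\delta_2)\Big)\exp\int_s^t\big(q(\dot w_1)+q(\dot w_2)\big). \tag{4}$$

**Proof.** Put $\delta:=\delta_1+\delta_2$, $a:=w_1-w_2$ and $p:=q(\dot w_1)+q(\dot w_2)\in L^1$. At almost every time, take $z_1,z_2$ as in Definition 2.1 and put $b:=z_1-z_2$.

We have $\|a-b\|\le\delta$ and $\|a\|,\|b\|\le2s_0$, hence $\|b\|^2\le\|a\|^2+4s_0\delta$. Also $\|\dot a\|\le c_0p$, and $2\langle\dot a,b\rangle\le p\|b\|^2$ by (3). Therefore
$$\big(\|a\|^2\big)'=2\langle\dot a,b\rangle+2\langle\dot a,a-b\rangle\le p\,\big(\|a\|^2+C\delta\big)\quad\text{a.e.}$$
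Apply Gronwall's lemma to $\|a\|^2+C\delta$. □

### 2.2. Construction of approximate solutions

Fix $r\in\,]0,s_0]$ and a real number $T>T_0$ such that
$$K:=f(u_0)-\inf_{B[u_0,r]}f<+\infty\qquad\text{and}\qquad2K(T-T_0)<r^2. \tag{5}$$
Such $r$ and $T$ exist because $f$ is lsc at $u_0$. The problem being autonomous, we take $T_0=0$ in the proofs of this section. The following lemma does not use the pln property.

**Lemma 2.3.** *Let $f$ be lsc with $u_0\in\operatorname{dom}f$, and assume (5) with $T_0=0$. For all large $n$ there are step functions $z_n,v_n:\,]0,T]\to H$ such that, with $w_n(t):=u_0-\int_0^tv_n$:*

(a) *$z_n(t),w_n(t)\in B(u_0,r)$ and $v_n(t)\in\partial f(z_n(t))$ for all $t\in\,]0,T]$;*

(b) *$\delta_n:=\sup_t\|z_n(t)-w_n(t)\|\to0$;*

(c) *$\limsup_n\int_0^T\|v_n\|^2\le2K$ and $\limsup_n\sup_tf(z_n(t))\le f(u_0)$.*

**Proof.** Put $h:=T/n$ and $x_0:=u_0$. Given $x_{k-1}\in B[u_0,r]\cap\operatorname{dom}f$, apply Proposition 1.3 to $f+\frac1{2h}\|\cdot-x_{k-1}\|^2$ and complete the square. We obtain $e_k$ with $\|e_k\|\le h$ and a point $x_k$ which minimizes
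$$y\mapsto f(y)+\frac1{2h}\|y-x_{k-1}-he_k\|^2\quad\text{over }B[u_0,r].$$
Define $\xi_k$ by $x_k=x_{k-1}+he_k-h\xi_k$. Expanding the square, the minimality of $x_k$ reads
$$f(y)\ge f(x_k)+\langle\xi_k,y-x_k\rangle-\frac1{2h}\|y-x_k\|^2\quad\text{for all }y\in B[u_0,r].$$
Hence $\xi_k\in\partial f(x_k)$ as soon as $x_k\in B(u_0,r)$.

Comparing the values of the minimized function at $x_k$ and at $x_{k-1}$ gives $f(x_k)+\frac h2\|\xi_k\|^2\le f(x_{k-1})+\frac12h^3$. By summation,
$$f(x_k)+\frac h2\sum_{j=1}^k\|\xi_j\|^2\le f(u_0)+\frac12Th^2\qquad(1\le k\le n). \tag{6}$$

Set $z_n:=x_k$ and $v_n:=\xi_k$ on $](k-1)h,kh]$. By (6), $\int_0^T\|v_n\|^2\le M_n:=2K+Th^2$, and (c) holds. For $t\in\,](k-1)h,kh]$,
$$z_n(t)-w_n(t)=h\sum_{j=1}^ke_j-\int_t^{kh}v_n,$$
so $\delta_n\le Th+(hM_n)^{1/2}\to0$, which is (b). Finally,
$$\|w_n(t)-u_0\|\le(TM_n)^{1/2}\to(2KT)^{1/2}<r.$$
Together with (b), this places $w_n$ and $z_n$ in $B(u_0,r)$ for large $n$, and (a) follows. □

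### 2.3. Existence, uniqueness and regularity

**Theorem 2.4 (Local existence and smoothing effect).** *Assume $(E)$, and let $r\in\,]0,s_0]$, $K$ and $T>T_0$ satisfy (5). Then (1) has exactly one absolutely continuous solution $u:[T_0,T]\to B(u_0,s_0)$. It takes its values in $B(u_0,r)\cap\operatorname{dom}f$ and has the following properties.*

1. *$u(t)\in\operatorname{dom}\partial f$ for every $t\in\,]T_0,T]$, and $-\dot u(t)=\partial^0f(u(t))$ for almost every $t$.*

2. *$\dot u\in L^2([T_0,T];H)$, and $\|u(t)-u(s)\|\le(K|t-s|)^{1/2}$ for all $s,t\in[T_0,T]$.*

3. *$u$ and $f\circ u$ are Lipschitz on $[\tau,T]$ for every $\tau\in\,]T_0,T[$. The function $f\circ u$ is nonincreasing and absolutely continuous on $[T_0,T]$, with*
$$f(u(s))-f(u(t))=\int_s^t\|\dot u\|^2\qquad(T_0\le s\le t\le T). \tag{7}$$

4. *If $s\in[T_0,T[$ and $u(s)\in\operatorname{dom}\partial f$, then the right derivatives of $u$ and $f\circ u$ exist at $s$, and*
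$$\dot u_+(s)=-\partial^0f(u(s)),\qquad(f\circ u)'_+(s)=-\|\partial^0f(u(s))\|^2. \tag{8}$$

5. *If $u_0\in\operatorname{dom}\partial f$, then for every $t\in[T_0,T]$*
$$\|\partial^0f(u(t))\|\le\|\partial^0f(u_0)\|\exp\Big(Q_0(t-T_0)+c_0^{-1}K^{1/2}(t-T_0)^{1/2}\Big). \tag{9}$$
*The same bound holds for $\|\dot u(t)\|$ almost everywhere, so $\dot u\in L^\infty([T_0,T];H)$, and $u$ and $f\circ u$ are Lipschitz on the whole of $[T_0,T]$.*

**Proof.** • **Uniqueness.** This is (4) with $\delta_1=\delta_2=0$.

• **Existence.** The mappings $w_n$ of Lemma 2.3 are $\delta_n$-solutions with $w_n(0)=u_0$, and $(v_n)$ is bounded in $L^2$. By (4), $(w_n)$ converges uniformly to some $u$. Then $z_n\to u$ uniformly on $]0,T]$ as well.

Pass to a subsequence such that $v_n\to v$ weakly in $L^2([0,T];H)$ and $q(v_n)\to g$ weakly in $L^2([0,T])$. Then $u(t)=u_0-\int_0^tv$, so $u$ is absolutely continuous and $\dot u=-v\in L^2$. Lemma 2.3(c) and the lower semicontinuity of $f$ give
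$$\|u(t)-u_0\|\le(2KT)^{1/2}<r\quad\text{and}\quad f(u(t))\le f(u_0)\qquad(0\le t\le T). \tag{10}$$

Fix $y\in B[u_0,s_0]$. Write (2) for the pair $(z_n,v_n)$, average over $[t,t+h]\subset[0,T]$, and let $n\to\infty$. Fatou's lemma applies to $f(z_n)\ge f(u_0)-K$. Each of the other two terms pairs a weakly convergent factor with a uniformly convergent one. Hence
$$f(y)\ge\frac1h\int_t^{t+h}\Big(f(u)+\langle v,y-u\rangle-\frac g2\|y-u\|^2\Big).$$
Let $t\in\,]0,T[$ be a Lebesgue point of both $v$ and $g$. Almost every $t$ is such a point, and the condition does not involve $y$. Since $u$ is continuous and $f\circ u$ is lsc, letting $h\downarrow0$ yields
$$f(y)\ge f(u(t))+\langle v(t),y-u(t)\rangle-\frac{g(t)}2\|y-u(t)\|^2\quad\text{for all }y\in B[u_0,s_0].$$
Thus $v(t)\in\partial f(u(t))$, and $u$ solves (1).

• **Regularity.**

∗ *Lipschitz behavior and smoothing effect.* Let $s\in[0,T[$ be a point at which $\dot u_+(s)$ exists, and let $t\in\,]s,T[$ be a point of differentiability of $u$. Apply (4) on $[s,t]$ to the $0$-solutions $u$ and $u(\cdot+h)$, divide by $h^2$, and let $h\downarrow0$. Since $\int_{s+h}^{t+h}q(\dot u)\to\int_s^tq(\dot u)$, we get
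$$\|\dot u(t)\|\le\|\dot u_+(s)\|\exp\int_s^tq(\dot u). \tag{11}$$
Now $m(u(t))\le\|\dot u(t)\|$ almost everywhere, $m\circ u$ is lsc by Lemma 1.2, and the right side of (11) is continuous in $t$. Therefore
$$m(u(t))\le\|\dot u_+(s)\|\exp\int_s^tq(\dot u)\qquad\text{for every }t\in[s,T]. \tag{12}$$

Given $\tau\in\,]0,T[$, choose $s\in\,]0,\tau[$ at which $u$ is differentiable. By (11) and (12) there is a constant $L$ such that, on $[\tau,T]$, the mapping $u$ is $L$-Lipschitz and $m\circ u\le L$. In particular $u(t)\in\operatorname{dom}\partial f$ for all $t\in\,]0,T]$. Using (2) with the subgradient $\partial^0f(u(t))$, we obtain for all $t,t'\in[\tau,T]$
$$f(u(t))-f(u(t'))\le\big(L+s_0(Q_0+c_0^{-1}L)\big)\,\|u(t)-u(t')\|.$$
So $f\circ u$ is Lipschitz on $[\tau,T]$ too.

∗ *Energy identity and minimality of the velocity.* At almost every $t\in\,]0,T[$, both $u$ and $f\circ u$ are differentiable and $-\dot u(t)\in\partial f(u(t))$. Fix such a $t$ and any $\zeta\in\partial f(u(t))$. By (2), the function
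$$\sigma\mapsto f(u(\sigma))-\langle\zeta,u(\sigma)\rangle+\frac{q(\zeta)}2\|u(\sigma)-u(t)\|^2$$
has a minimum at $t$. Hence $(f\circ u)'(t)=\langle\zeta,\dot u(t)\rangle$.

The choice $\zeta=-\dot u(t)$ gives $(f\circ u)'(t)=-\|\dot u(t)\|^2$. For a general $\zeta$ it follows that $\|\dot u(t)\|^2\le\|\zeta\|\,\|\dot u(t)\|$, so $-\dot u(t)=\partial^0f(u(t))$. This completes assertion 1.

Integration gives (7) for $s>0$. By (10) and lower semicontinuity, $f(u(s))\to f(u_0)$ as $s\downarrow0$, so (7) also holds for $s=0$. This completes assertion 3. Moreover $\int_0^T\|\dot u\|^2\le K$, and assertion 2 follows from the Cauchy–Schwarz inequality.

∗ *Right derivatives.* Let $s$ be as in assertion 4, and put $\zeta:=\partial^0f(u(s))$. For small $h>0$ set
$$d_h:=\frac{u(s+h)-u(s)}h,\qquad E_h:=\frac{f(u(s))-f(u(s+h))}h=\frac1h\int_s^{s+h}\|\dot u\|^2.$$
Then $\|d_h\|^2\le E_h$ and $hE_h\to0$. Since $\|\dot u\|=m\circ u$ almost everywhere and $m$ is lsc, we also have $\liminf_{h\downarrow0}E_h\ge\|\zeta\|^2$.

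By (2), $2\langle\zeta,d_h\rangle\le-2E_h+q(\zeta)h\|d_h\|^2$. Consequently
$$0\le\|d_h+\zeta\|^2\le\|\zeta\|^2-E_h+q(\zeta)\,hE_h.$$
This forces $E_h\to\|\zeta\|^2$ and $d_h\to-\zeta$, which is (8).

∗ *The case $u_0\in\operatorname{dom}\partial f$.* By (8), we may take $s=0$ in (11) and (12), with $\|\dot u_+(0)\|=\|\partial^0f(u_0)\|$. Since $\int_0^tq(\dot u)\le Q_0t+c_0^{-1}(Kt)^{1/2}$, this gives (9) and the bound on $\dot u$. Hence $u$ is Lipschitz on $[0,T]$, and so is $f\circ u$ by (7). □

**Remark 2.5.** Theorem 2.4 contains [10, Theorem 2.9]. There the radius $r$, written $s_0'$, is also required to satisfy $r<c_0$, and $T$ is chosen so that $K(T-T_0)<2^{-12}r^2$ (see formula (27) and Remark 2.11 in [10]). This implies (5). The estimates (21) and (22) of [10] have the exponent
$$\kappa\Big(Q_0(t-T_0)+2c_0^{-1}K^{1/2}(t-T_0)^{1/2}\Big),\qquad\kappa:=\Big(1-\frac r{2c}\Big)^{-2},$$
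where $c\in[c_0/2,c_0]$ does not depend on $r$. As $\kappa>1$, both estimates follow from assertion 5.

**Remark 2.6.** In these estimates $r$ has to be fixed before $T$, as it is in the proof given in [10], although the statement there introduces $s_0'$ after $T$. Indeed, take $H=\mathbb R$, $f(x)=-x^2/2$, $u_0=1$ and $T_0=0$. Then $(E)$ holds with $s_0=c_0=Q_0=1/2$, because $|f'(x)|\le c_0q$ forces $q\ge1$ for $x\in[1/2,3/2]$. The solution is $u(t)=e^t$. If a single $T>0$ served for all small $r$, letting $r\downarrow0$ would give $K\to0$ and $\kappa\to1$, and hence the false inequality $e^T\le e^{T/2}$.

## 3. Global solutions

The length of the interval in (5) depends only on $r$ and $K$. This is all that is needed to recover [10, Theorem 3.2].

**Theorem 3.1.** *Let $f:H\to\mathbb R\cup\{+\infty\}$ be proper, lsc, and pln at every point of $\operatorname{dom}f$. Suppose that $f\ge-\alpha(1+\|\cdot\|)$ for some $\alpha>0$. Then, for each $u_0\in\operatorname{dom}f$, problem (1) has exactly one locally absolutely continuous solution $u:[T_0,+\infty[\,\to\operatorname{dom}f$.*

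*This solution satisfies (7) whenever $T_0\le s\le t$. In particular $f\circ u$ is nonincreasing, $\dot u\in L^2_{\rm loc}([T_0,+\infty[;H)$, and*
$$\|u(t)-u(s)\|^2\le(t-s)\big(f(u(s))-f(u(t))\big). \tag{13}$$
*For every $s>T_0$, one has $u(s)\in\operatorname{dom}\partial f$ and (8) holds.*

**Proof.** ∗ *Uniqueness.* Suppose that two solutions with values in $\operatorname{dom}f$ agree at some time. The function $f$ is pln at their common value, and both stay for a while in the corresponding ball. By Lemma 2.2 they agree during that while. By continuity, two solutions starting from $u_0$ therefore agree wherever both are defined.

∗ *Existence.* Call $T>T_0$ *admissible* if (1) has an absolutely continuous solution $u:[T_0,T]\to\operatorname{dom}f$ which satisfies (7), maps $]T_0,T]$ into $\operatorname{dom}\partial f$, and satisfies (8) on $]T_0,T[$.

Admissible times exist by Theorem 2.4. If $T$ is admissible and Theorem 2.4 provides a solution on $[T,T+\Delta]$ starting from $u(T)$, then concatenation shows that $T+\Delta$ is admissible. Here (8) holds at the junction by assertion 4, because $u(T)\in\operatorname{dom}\partial f$.

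Let $\theta$ be the supremum of the admissible times. By uniqueness, the corresponding solutions define one solution $u$ on $[T_0,\theta[$. It satisfies (13), by (7) and the Cauchy–Schwarz inequality. It remains to show that $\theta=+\infty$.

Suppose that $\theta<+\infty$. By (13),
$$\|u(t)-u_0\|^2\le(\theta-T_0)\big(f(u_0)+\alpha+\alpha\|u(t)\|\big)\qquad(T_0\le t<\theta).$$
So $u$ is bounded, and $f\circ u$ is bounded below. By (13) again, $u(t)$ has a limit $\bar u$ as $t\uparrow\theta$, and $f(\bar u)\le f(u_0)$ by lower semicontinuity.

Let $2r,c,Q$ be pln constants of $f$ at $\bar u$. The number $\bar K:=f(u_0)-\inf_{B[\bar u,2r]}f$ is finite, so we can choose $\Delta>0$ with $2\bar K\Delta<r^2$. For $t<\theta$ close to $\theta$ we have $B[u(t),r]\subset B[\bar u,2r]$. Hence $f$ is pln at $u(t)$ with constants $r,c,Q$, and
$$f(u(t))-\inf_{B[u(t),r]}f\le\bar K.$$
Theorem 2.4 then applies on $[t,t+\Delta]$ with initial value $u(t)$, so $t+\Delta$ is admissible. For $t>\theta-\Delta$ this contradicts the definition of $\theta$. □
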